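\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}

\title{List Decoding of Lattices by Retrying\\ a Closest-Point Decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
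\maketitle

\begin{abstract}
Retry decoding with an exact closest-point decoder for a single lattice is considered. A randomized strategy is given that scales the decoder input about the previous decision, adds Gaussian noise, and branches when the decision changes. For every lattice and every received word, it finds any point that has posterior probability at least $1/K$ and lies within distance $r$ in an expected $K\,\mathrm{polylog}(K,r/\sigma)$ attempts, where $\sigma^2$ is the noise variance and $K$, $r$ are given. On the Gaussian channel, let $\epsilon$ be the word error rate (WER) of optimal list decoding of the lattice with list size $L$, and let $0<\eta\le1$. With a genie, WER at most $(1+\eta)\epsilon$ is obtained using $\tilde O(L/\eta)$ attempts on average. Without a genie, a sublattice defined by $k$ check bits is decoded within a factor $1+\eta$ of its maximum-likelihood WER $\epsilon$ using $\tilde O(2^k/\eta)$ attempts on average. For a suitably translated spherical code from any $n$-dimensional lattice, $\tilde O(\sqrt n/\eta)$ attempts on average suffice. The hidden factors are polylogarithmic in $n$, $L$, $2^k$, $1/\eta$ and $1/\epsilon$. The factor $K$ is necessary for lattices. For general point sets, to which the strategy also applies, order $K\sqrt{\ln K}$ attempts can be necessary even to find the second-closest point.
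\end{abstract}

\section{Introduction}

Lattices are used for coded modulation on the additive white Gaussian noise (AWGN) channel because they combine large Euclidean distance with a linear structure. Erez and Zamir showed that capacity is achievable by a receiver that multiplies the channel output by the minimum mean square error (MMSE) factor and then finds the closest lattice point \cite{EZ}. Fast closest-point decoders are available for particular lattices, such as E8 and BW16 \cite{CS}. Such a decoder returns one point. It produces no list, it ignores the boundary of the codebook, and it does not decode the sublattice obtained by adding a cyclic redundancy check (CRC).

Xue and Kurkoski \cite{XK} proposed to run the decoder again with another scaling factor $\alpha$ whenever a genie reports an error. They bounded the word error rate (WER) from below when all real $\alpha$ are tried, observed gains of 0.5 dB for E8 and 0.4 dB for BW16, and implemented the genie by a CRC. In \cite{XK2} they chose finite sets of scaling factors by simulation and optimized the CRC length. These works leave open how much retrying can gain when the decoder inputs are chosen in the best way. There are two evident limits. A receiver that shows $L$ candidates to the genie cannot beat the list of the $L$ closest codewords. A receiver that uses a CRC cannot beat maximum-likelihood (ML) decoding of the CRC-embedded code.

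This paper shows that both limits can be approached for every lattice, provided that the closest-point decoder is exact and attempts are counted on average. The strategy needs no basis of the lattice and no decoder for any other lattice.
\begin{itemize}
\item The main result, Theorem~\ref{thm:main}, holds for every received word. Given $K\ge2$ and $r\ge\sigma$, any lattice point with posterior probability at least $1/K$ and distance at most $r$ is returned after an expected
\begin{equation}\label{eq:headline}
O\big(K\ln^4K\,\ln^2(Kr/\sigma)\big)
\end{equation}
attempts. The implied constant does not depend on the lattice or its dimension.
\item The factor $K$ is necessary. Theorem~\ref{thm:main} also covers arbitrary finite point sets, and for these Theorem~\ref{thm:lower} shows that some logarithmic overhead is necessary too.
\item Theorem~\ref{thm:wer} treats the AWGN channel. With a genie, the WER $\epsilon$ of optimal list-$L$ decoding of a lattice is reached within a factor $1+\eta$ using $\tilde O(L/\eta)$ attempts on average. Without a genie, the ML error rate $\epsilon$ is reached within the same factor using $\tilde O(2^k/\eta)$ attempts on average for a lattice with a $k$-bit CRC, and $\tilde O(\sqrt n/\eta)$ for a suitably translated spherical lattice code. The hidden factors include powers of $\ln(1/\epsilon)$. The bound on the maximum number of attempts is larger by a factor of order $1/\epsilon$.
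\end{itemize}

Rerunning a decoder on modified inputs goes back to Chase \cite{Chase}, and Gaussian perturbations have been studied for polar decoders \cite{WZT,LYY}. Klein's sampler \cite{Klein,LLS} produces lists of lattice points, but its guarantee depends on a basis and can lose a factor exponential in the dimension relative to the posterior. Stephens-Davidowitz \cite{SD} samples the posterior with polynomially many closest-point computations, but these are made in random sublattices, where a special-purpose decoder cannot be used. Lawler's enumeration \cite{Lawler} needs an optimizer that can constrain variables. Perturb-and-MAP \cite{PY,HJ} samples exactly when each candidate receives its own independent perturbation, which a change of the decoder input cannot in general provide. To our knowledge, a bound such as \eqref{eq:headline} was not known for a decoder of one fixed lattice.

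The construction uses several known ideas. The sequence of decoder inputs imitates Eldan's stochastic localization \cite{Eldan}, whose algorithmic use in \cite{EMS} relies on estimates of the posterior mean. Here only the closest point is available, and the resulting bias is corrected by copying trajectories in proportion to their weight, as in \cite{AV,Grassberger}. The analysis adapts the change of measure of \cite{LPP} and the conductance bound of \cite{Lyons}.

Vectors are written in lower-case bold, and $n$ is always the dimension. The density of $\mathcal N(\bzero,\sigma^2\mathbf I_n)$ is $g_n$. We write $\E[U;\mathcal E]$ for the expectation of $U$ times the indicator of the event $\mathcal E$. Real arithmetic and Gaussian sampling are taken to be exact.

\section{Preliminaries}

This section defines the decoder model, two transmission settings, and the list decoder used as the benchmark.

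\subsection{Lattices and closest-point decoders}

Let $\Lambda\subset\R^n$ be a full-rank lattice whose Voronoi region has volume $V_n$. Its effective radius $r_e$ is the radius of a ball of volume $V_n$. Let $\cX$ be either a translate of $\Lambda$ or a nonempty finite subset of $\R^n$. A \emph{closest-point decoder} is a measurable map $Q:\R^n\to\cX$ with
\begin{equation*}
\|\bq-Q(\bq)\|=\min_{\ba\in\cX}\|\bq-\ba\|\qquad\text{for all }\bq\in\R^n .
\end{equation*}
One evaluation of $Q$ is an \emph{attempt}. Given $\by\in\R^n$ and $\sigma>0$, the \emph{posterior probability} of $\ba\in\cX$ is
\begin{equation}\label{eq:post}
\mu(\ba)=\frac{e^{-\|\by-\ba\|^2/2\sigma^2}}{\sum_{\bb\in\cX}e^{-\|\by-\bb\|^2/2\sigma^2}} .
\end{equation}

\begin{lemma}\label{lem:sep}
If $\cX$ is a translate of a lattice and $\mu(\bx)\ge1/K$, then $\|\ba-\bx\|\ge\sigma/K$ for all $\ba\in\cX\setminus\{\bx\}$.
\end{lemma}

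\begin{proof}
Let $\bv=\ba-\bx$. The points $\bx+i\bv$, $i\in\Z$, belong to $\cX$. Pairing $i$ with $-i$ gives
\begin{equation*}
K\ge\sum_{i\in\Z}e^{(i\langle\by-\bx,\bv\rangle-i^2\|\bv\|^2/2)/\sigma^2}
\ge\sum_{i\in\Z}e^{-i^2\|\bv\|^2/2\sigma^2}
\ge\int_0^\infty e^{-t^2\|\bv\|^2/2\sigma^2}dt\ge\frac{\sigma}{\|\bv\|}. \qedhere
\end{equation*}
\end{proof}

\subsection{Encoding/decoding scheme}\label{sec:settings}

A codeword $\bx\in\cC\subseteq\cX$ is sent and $\by=\bx+\bz$ is received, where $\bz\sim\mathcal N(\bzero,\sigma^2\mathbf I_n)$. The receiver has a closest-point decoder for $\cX$ and can test membership in $\cC$. A genie, when present, says whether a candidate equals $\bx$. Each of the following settings specifies a pair $(\bar\by,\bar\sigma)$, used in \eqref{eq:post} in place of $(\by,\sigma)$, and a \emph{redundancy} $A\ge1$.

\emph{Unconstrained setting.} Here $\cX=\Lambda$, the code $\cC$ is a sublattice of index $A$, and $\bx\in\cC$ is arbitrary. The case $A=1$ is the lattice itself. A CRC-embedded lattice \cite{XK2} with $k$ check bits has $A=2^k$. Put $\bar\by=\by$, $\bar\sigma=\sigma$ and
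\begin{equation*}
J(\bc)=\frac{\sum_{\ba\in\cX}g_n(\by-\ba)}{g_n(\by-\bc)} .
\end{equation*}

\emph{Power-constrained setting.} Here $\cX$ is a translate of $\Lambda$, the code $\cC$ is any nonempty set of points $\bc\in\cX$ with $\|\bc\|^2\le nP$, and $\bx$ is uniform on $\cC$. With $\alpha=P/(P+\sigma^2)$, put $\bar\by=\alpha\by$ and $\bar\sigma^2=\alpha\sigma^2$. Completing the square shows that $\mu(\ba)$ is proportional to $e^{-\|\ba\|^2/2P}g_n(\by-\ba)$, as in \cite{LB}. Put
\begin{equation}\label{eq:A}
A=\frac{e^{n/2}}{|\cC|}\sum_{\ba\in\cX}e^{-\|\ba\|^2/2P},\qquad
J(\bc)=\frac{e^{n/2}\sum_{\ba\in\cX}e^{-\|\ba\|^2/2P}g_n(\by-\ba)}{g_n(\by-\bc)} .
\end{equation}

In both settings $J(\bc)$ increases with $\|\by-\bc\|$, and $J(\bc)\ge1/\mu(\bc)$ for all $\bc\in\cC$.

\subsection{Error rate of list decoding}

For an integer $L\ge1$, let $\mathcal L(\by)$ consist of those $\bc\in\cC$ for which fewer than $L$ other codewords are at least as close to $\by$. Then $|\mathcal L(\by)|\le L$. Apart from ties, which have probability zero, this is the optimal list of size $L$. Its WER is $\epsilon_L=\Prob(\bx\notin\mathcal L(\by))$, and $\epsilon_1$ is the ML error rate of $\cC$. The next lemma is the usual change of measure behind threshold list decoding \cite{Forney}.

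\begin{lemma}\label{lem:load}
In both settings, $\E[J(\bx);\,\bx\in\mathcal L(\by)]\le AL$.
\end{lemma}

\begin{proof}
In the power-constrained setting the expectation equals
\begin{equation*}
\frac{e^{n/2}}{|\cC|}\sum_{\ba\in\cX}e^{-\|\ba\|^2/2P}\int g_n(\by-\ba)\,|\mathcal L(\by)|\,d\by\le AL .
\end{equation*}
In the unconstrained setting let $\mathcal D=\{\bz:\bzero\in\mathcal L(\bz)\}$, so that $\bc\in\mathcal L(\by)$ exactly when $\by-\bc\in\mathcal D$. Let $\bb$ run over representatives of $\Lambda/\cC$. The expectation equals
\begin{equation*}
\sum_{\bb}\sum_{\bc\in\cC}\int_{\mathcal D}g_n(\bz+\bc-\bb)\,d\bz=\sum_{\bb}\int g_n(\by-\bb)\,|\mathcal L(\by)|\,d\by\le AL. \qedhere
\end{equation*}
\end{proof}

\section{Bounds on the number of attempts}

This section describes the retry strategy and bounds the number of attempts needed to find a given point. No channel is assumed, so $\by$ and $\sigma$ are arbitrary.

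\subsection{Decoding strategy}\label{sec:strategy}

Scaling about the origin can miss a likely point. For example, take $\Z^2$, $\bx=(1,0)$ and $\by=(y_1,y_2)$ with $0<y_1<y_2$. The point $(0,1)$ is closer than $\bx$ to $\alpha\by$ for every $\alpha>0$, and $\bzero$ is closer for every $\alpha\le0$. Yet $\mu(\bx)$ can be arbitrarily near $1/4$. The strategy below scales about the latest decision instead.

Its parameters are an integer $K\ge2$ and lengths $r\ge d>0$. Define
\begin{equation}\label{eq:par}
\ell=\ln 2K,\qquad p=1+\frac1\ell,\qquad s=2(\ell+1)^2,\qquad
m=1+\left\lceil\frac{\ln(4sr^2/d^2)}{\ln(1+1/s)}\right\rceil .
\end{equation}
Thus $2\le m\le2+(s+1)\ln(4sr^2/d^2)$. Let $\gamma_0=0$, let $\gamma_j=(1+1/s)^{j-1}/(4r^2)$ for $1\le j\le m$, and put
\begin{equation*}
t_j=\frac{p}{\sigma^2}+\gamma_j,\qquad \delta_j=\gamma_{j+1}-\gamma_j,\qquad \alpha_j=\frac{t_j}{t_{j+1}} .
\end{equation*}
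These choices give
\begin{equation}\label{eq:grid}
\delta_0=\frac1{4r^2},\qquad \delta_j=\frac{\gamma_j}{s}\quad(1\le j<m),\qquad \gamma_m\ge\frac{s}{d^2}.
\end{equation}

For $0\le j<m$ and an input $\bq$ whose decision $\bu=Q(\bq)$ is already known, the procedure $\mathrm{Retry}(j,\bq)$ is as follows.
\begin{enumerate}
\item Draw a fresh $\bxi\sim\mathcal N(\bzero,\mathbf I_n)$ and form
\begin{equation}\label{eq:step}
\bq'=\bu+\alpha_j(\bq-\bu)+\frac{\sqrt{\delta_j}}{t_{j+1}}\,\bxi .
\end{equation}
\item Make the attempt $\bu'=Q(\bq')$ and report $\bu'$ as a candidate. If $j=m-1$, end the procedure.
\item Compute
\begin{equation*}
W=\exp\Big(\frac{t_{j+1}}2\big(\|\bq'-\bu\|^2-\|\bq'-\bu'\|^2\big)\Big)\ge1 .
\end{equation*}
Round $W$ at random to $\lfloor W\rfloor$ or $\lfloor W\rfloor+1$, with mean $W$. Run that many independent copies of $\mathrm{Retry}(j+1,\bq')$, one after another.
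\end{enumerate}
The \emph{retry decoder} first computes $\bu_0=Q(\by)$. It then performs independent \emph{rounds}, each of which is one run of $\mathrm{Retry}(0,\by)$. Apart from $Q$, an attempt costs $O(n)$ operations.

Step 1 sends the decision $\bu$ through a virtual AWGN channel with noise variance $1/\delta_j$ and merges the output with $\bq$ by maximal-ratio combining. If the decision stays the same, then $W=1$ and there is no branching. If it changes although the virtual transmission favored $\bu$, then step 3 spends more attempts on the new decision.

\subsection{Upper bound using virtual retransmissions}

\begin{theorem}\label{thm:main}
Let $\cX$ be a translate of a lattice or a finite set, with a closest-point decoder $Q$. Suppose that $\bx\in\cX$ satisfies $\mu(\bx)\ge1/K$, $\|\by-\bx\|\le r$, and $\|\ba-\bx\|\ge d$ for all $\ba\in\cX\setminus\{\bx\}$. Then:
\begin{enumerate}
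\item[(i)] the expected number of attempts in one round is at most $m\,\mu(\bu_0)^{-p}$;
\item[(ii)] one round reports $\bx$ with probability at least $\dfrac1{4em}\Big(\dfrac{\mu(\bx)}{\mu(\bu_0)}\Big)^{p}$;
\item[(iii)] the expected number of attempts until the retry decoder reports $\bx$ is at most $30m^2/\mu(\bx)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Define
\begin{equation*}
F_j(\ba,\bq)=\exp\Big(t_j\langle\bq,\ba\rangle-\frac{t_j}2\|\ba\|^2\Big),\qquad
F_j^*(\bq)=F_j(Q(\bq),\bq),\qquad h_j(\bq)=\frac{F_j(\bx,\bq)}{F_j^*(\bq)} .
\end{equation*}
The point $Q(\bq)$ maximizes $F_j(\cdot,\bq)$ over $\cX$, so $h_j\le1$. Also $W=F_{j+1}^*(\bq')/F_{j+1}(\bu,\bq')$, and $F_0(\ba,\by)$ is proportional to $\mu(\ba)^p$.

Fix $j$ and $\bq$. For $\ba\in\R^n$, let $\E^{\ba}$ denote expectation over the vector $\bq'$ given by
\begin{equation}\label{eq:kernel}
t_{j+1}\bq'=t_j\bq+\delta_j\ba+\sqrt{\delta_j}\,\bxi .
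\end{equation}
The step \eqref{eq:step} is the case $\ba=\bu=Q(\bq)$. The likelihood ratio of $\mathcal N(\delta_j\ba,\delta_j\mathbf I_n)$ to $\mathcal N(\bzero,\delta_j\mathbf I_n)$ gives, for every measurable $\phi\ge0$,
\begin{equation}\label{eq:lr}
\E^{\ba}[\phi(\bq')]=\E^{\bzero}\left[\frac{F_{j+1}(\ba,\bq')}{F_j(\ba,\bq)}\,\phi(\bq')\right].
\end{equation}
Put $R=F_{j+1}(\bx,\bq')/F_{j+1}(\bu,\bq')=W\,h_{j+1}(\bq')$. Two consequences of \eqref{eq:lr} are
\begin{align}
\E^{\bu}[W\phi(\bq')]&=\E^{\bzero}\big[F^*_{j+1}(\bq')\,\phi(\bq')\big]\big/F_j^*(\bq),\label{eq:cm1}\\
\E^{\bu}[\phi(\bq')]&=h_j(\bq)\,\E^{\bx}\big[\phi(\bq')/R\big].\label{eq:cm2}
\end{align}

\emph{Step 1: the cost of a round.}
Let $\tau_j(\bq)$ be the expected number of attempts in $\mathrm{Retry}(j,\bq)$, and let $Z_j(\bq)=\sum_{\ba\in\cX}F_j(\ba,\bq)\ge F_j^*(\bq)$. We claim that
\begin{equation*}
\tau_j(\bq)\le(m-j)\,Z_j(\bq)/F_j^*(\bq).
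\end{equation*}
This holds for $j=m-1$, since $\tau_{m-1}=1$. Taking $\phi=1$ in \eqref{eq:lr} and summing over $\cX$ gives $\E^{\bzero}[Z_{j+1}(\bq')]=Z_j(\bq)$. By \eqref{eq:cm1} and downward induction,
\begin{equation*}
\tau_j(\bq)=1+\E^{\bu}[W\tau_{j+1}(\bq')]\le1+(m-j-1)\frac{Z_j(\bq)}{F_j^*(\bq)},
\end{equation*}
which proves the claim. Since $Z_0(\by)/F_0^*(\by)=\sum_{\ba}\mu(\ba)^p/\mu(\bu_0)^p\le\mu(\bu_0)^{-p}$, part (i) follows.

\emph{Step 2: reduction to one trajectory.}
For the analysis, consider the Markov chain $\bq_0,\dots,\bq_m$ that follows \eqref{eq:kernel} with $\ba=\bx$ at every step. It describes virtual retransmissions of $\bx$ itself. Put
\begin{equation*}
\bu_j=Q(\bq_j),\qquad R_j=\frac{F_{j+1}(\bx,\bq_{j+1})}{F_{j+1}(\bu_j,\bq_{j+1})},\qquad
\Xi_j=\frac{\mathbf 1\{\bu_m=\bx\}}{R_j+\dots+R_{m-1}},
\end{equation*}
and let $\psi_j(\bq)$ be the expectation of $\Xi_j$ for the chain started at $\bq_j=\bq$. Let $\rho_j(\bq)$ be the probability that $\mathrm{Retry}(j,\bq)$, including its recursive calls, reports $\bx$. We claim that
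\begin{equation}\label{eq:surv}
\rho_j(\bq)\ge h_j(\bq)\,\psi_j(\bq).
\end{equation}
For $j=m-1$ this is \eqref{eq:cm2} with $\phi(\bq')=\mathbf 1\{Q(\bq')=\bx\}$. Let $j<m-1$, condition on $\bq'$, and write $\rho=\rho_{j+1}(\bq')$. All the recursive copies miss $\bx$ with probability
\begin{equation*}
(1-\rho)^{\lfloor W\rfloor}\big(1-(W-\lfloor W\rfloor)\rho\big)\le e^{-W\rho}\le\frac1{1+W\rho}.
\end{equation*}
By induction $W\rho\ge W h_{j+1}(\bq')\psi_{j+1}(\bq')=R\,\psi_{j+1}(\bq')$. Therefore \eqref{eq:cm2} gives
\begin{equation*}
\rho_j(\bq)\ge\E^{\bu}\left[\frac{R\,\psi_{j+1}(\bq')}{1+R\,\psi_{j+1}(\bq')}\right]
=h_j(\bq)\,\E^{\bx}\left[\frac{\psi_{j+1}(\bq')}{1+R\,\psi_{j+1}(\bq')}\right].
\end{equation*}
Given $\bq_j=\bq$ and $\bq_{j+1}=\bq'$, the value $R_j=R$ is fixed and $\Xi_{j+1}$ has mean $\psi_{j+1}(\bq')$. The function $w\mapsto w/(1+Rw)$ is concave on $[0,\infty)$ and maps $\Xi_{j+1}$ to $\Xi_j$. By Jensen's inequality the last expectation is at least $\psi_j(\bq)$. This proves \eqref{eq:surv}.

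\emph{Step 3: the decisions approach $\bx$.}
Start the chain at $\bq_0=\by$. It can be realized as
\begin{equation*}
t_j\bq_j=t_0\by+\gamma_j\bx+\bw(\gamma_j),
\end{equation*}
where $\bw$ is a standard Brownian motion in $\R^n$. Let $\mathcal H$ be the event that $\gamma_j\|\bu_j-\bx\|^2<s$ for all $1\le j\le m$. We show that $\Prob(\mathcal H)\ge1/2$.

Fix $\ba=\bx+\bv\in\cX$. Then
\begin{equation*}
\ln\frac{F_j(\ba,\bq_j)}{F_j(\bx,\bq_j)}=p\ln\frac{\mu(\ba)}{\mu(\bx)}+\langle\bw(\gamma_j),\bv\rangle-\frac{\gamma_j}2\|\bv\|^2 .
\end{equation*}
Suppose that $\bu_j=\ba$ and $\gamma_j\|\bv\|^2\ge s$ for some $j$. The left side is then nonnegative. Dividing by $p$ and using $(p-1)/p^2=\ell/(\ell+1)^2$ gives
\begin{equation*}
\frac{\langle\bw(\gamma_j),\bv\rangle}{p}-\frac{\gamma_j\|\bv\|^2}{2p^2}
\ge\ln\frac{\mu(\bx)}{\mu(\ba)}+\frac{(p-1)s}{2p^2}=\ln\frac{\mu(\bx)}{\mu(\ba)}+\ell .
\end{equation*}
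The exponential of the left side is a nonnegative martingale in $j$ with initial value one. By the maximal inequality, it reaches $e^{\ell}\mu(\bx)/\mu(\ba)$ with probability at most $e^{-\ell}\mu(\ba)/\mu(\bx)$. Summing over $\ba$ yields
\begin{equation*}
\Prob(\mathcal H^c)\le\frac1{2K\mu(\bx)}\le\frac12 .
\end{equation*}

\emph{Step 4: the success probability.}
Let $\bv_j=\bu_j-\bx$. Since $\bu_0$ is closest to $\by$, we have $\|\bv_0\|\le2r$. By \eqref{eq:grid}, on $\mathcal H$ we have $\delta_j\|\bv_j\|^2\le1$ for all $0\le j<m$. We also have $\|\bv_m\|<d$ on $\mathcal H$, which forces $\bu_m=\bx$. Next,
\begin{equation*}
R_j=h_j(\bq_j)\exp\Big(\frac{\delta_j}2\|\bv_j\|^2-\langle\bw(\gamma_{j+1})-\bw(\gamma_j),\bv_j\rangle\Big),
\end{equation*}
so $\E[R_j\mid\bq_j]=h_j(\bq_j)e^{\delta_j\|\bv_j\|^2}$. Hence
\begin{equation*}
\E[R_j;\mathcal H]\le\E\big[R_j;\,\delta_j\|\bv_j\|^2\le1\big]\le e .
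\end{equation*}
With $S=R_0+\dots+R_{m-1}$, the Cauchy--Schwarz inequality gives
\begin{equation*}
\psi_0(\by)\ge\E[1/S;\mathcal H]\ge\frac{\Prob(\mathcal H)^2}{\E[S;\mathcal H]}\ge\frac1{4em}.
\end{equation*}
Since $h_0(\by)=(\mu(\bx)/\mu(\bu_0))^p$, part (ii) follows from \eqref{eq:surv}.

The rounds are independent and identically distributed. By Wald's identity, the expected number of attempts up to the end of the first successful round is
\begin{equation*}
1+\frac{\tau_0(\by)}{\rho_0(\by)}\le1+4em^2\mu(\bx)^{-p}\le1+\frac{4e^2m^2}{\mu(\bx)}\le\frac{30m^2}{\mu(\bx)} .
\end{equation*}
Here we used $\mu(\bx)^{-1/\ell}\le K^{1/\ell}\le e$ and $m\ge2$. This proves (iii).
\end{proof}

The exponent $p$ has two roles. Because $p>1$, distant competitors are removed in Step 3, however numerous they are. Because $p-1$ is only $1/\ln2K$, this costs a factor of at most $e$ in the last display.

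For a lattice, Lemma~\ref{lem:sep} shows that the separation hypothesis holds automatically with $d=\sigma/K$. For $r\ge\sigma$ this gives $m=O(\ln^2K\,\ln(Kr/\sigma))$, which proves \eqref{eq:headline}. All likely points can also be listed together.

\begin{corollary}\label{cor:all}
Let $\cX$ be a translate of a lattice and $0<\theta<1$. Take $d=\sigma/K$ and $r^2=\|\by-\bu_0\|^2+2\sigma^2\ln K$. With probability at least $1-\theta$, all points with $\mu(\bx)\ge1/K$ can be listed using $60m^2K\lceil\log_2(K/\theta)\rceil$ attempts.
\end{corollary}

\begin{proof}
There are at most $K$ such points. Each lies within distance $r$ of $\by$, because $\mu(\bx)/\mu(\bu_0)\ge1/K$. Restart the decoder after every $60m^2K$ attempts. By Theorem~\ref{thm:main}(iii) and Markov's inequality, each run misses a given point with probability at most $1/2$. A union bound completes the proof.
\end{proof}

\subsection{Lower bound using a hidden point}

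The factor $K$ cannot be reduced for lattices. Take $\Z^n$, $\by=(\frac12,\dots,\frac12)$ and $K=2^{n+1}$. For small $\sigma$, each of the $2^n$ closest points has posterior probability at least $1/K$. An attempt returns one point, so one of them needs more than $K/4$ attempts in expectation.

In that example the list itself is long. The next theorem shows that, for general point sets, the cost can exceed any constant multiple of $K$ even when the desired list has only two entries.

\begin{theorem}\label{thm:lower}
Let $K\ge5$, $\sigma=1$, $\by=\bzero$ and $d=\sqrt{2\ln(K/3)}$. For all sufficiently large $n$ there is a finite set $\cX_0\subset\R^n$ with the following properties. Let $\bx$ be uniform on the sphere of radius $d$ and $\cX=\cX_0\cup\{\bx\}$, with ties within $\cX_0$ broken in a fixed order. Then $\bx$ is the second-closest point to $\by$ and satisfies the hypotheses of Theorem~\ref{thm:main} with $r=d$. Any adaptive randomized strategy that knows $\cX_0$ and makes $T$ attempts obtains $\bx$ from the decoder with probability at most
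\begin{equation*}
\frac{T}{K\sqrt{\ln(K/3)}} .
\end{equation*}
\end{theorem}

\begin{proof}
Let $\kappa=n^{-1/3}$, and let $\omega$ be one coordinate of a uniform unit vector. For $n\ge3$ its density is at least $\frac12(1-t^2)^{(n-3)/2}$ on $[-1,1]$. Thus
\begin{equation*}
\nu=\Prob(\omega\ge\kappa+1/n)\ge\frac1{2n}\big(1-(\kappa+2/n)^2\big)^{n/2}=e^{-(1+o(1))n\kappa^2/2}.
\end{equation*}
The unit sphere has a $1/n$-net of at most $(3n)^n$ points. Draw $M=\lceil2n\ln(3n)/\nu\rceil$ independent uniform unit vectors. Since $(3n)^ne^{-M\nu}<1$, for some outcome each net point has inner product at least $\kappa+1/n$ with one of them. Call this set $\mathcal U$. Every unit vector then has inner product at least $\kappa$ with some member of $\mathcal U$.

Let $b^2=\max\{2\ln M,\,n\kappa^2\}$, so that $b=(1+o(1))\kappa\sqrt n\to\infty$. Put $\cX_0=\{\bzero\}\cup b\,\mathcal U$. Once $b>2d$, the point $\bx$ is second closest to $\by$ and is at distance at least $d$ from $\cX_0$. Since $Me^{-b^2/2}\le1$, we have $\mu(\bx)\ge e^{-d^2/2}/3=1/K$.

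The input $\bzero$ does not return $\bx$. Suppose that the input $t\be$, with $t>0$ and $\|\be\|=1$, returns $\bx$. Comparing $\bx$ with $\bzero$ and with the best point of $b\,\mathcal U$ gives
\begin{equation*}
\langle\be,\bx\rangle\ge\frac{d^2}{2t}\qquad\text{and}\qquad
\langle\be,\bx\rangle\ge b\kappa-\frac{b^2-d^2}{2t}.
\end{equation*}
Use the first inequality if $t\le b/(2\kappa)$ and the second otherwise. In both cases $\langle\be,\bx\rangle\ge d^2\kappa/b$. So any fixed input returns $\bx$ with probability at most $\Prob(\omega\ge d\kappa/b)$. Since $\sqrt n\,\omega$ converges in law to a standard Gaussian, this probability tends to the Gaussian tail at $d$. That tail is at most
\begin{equation*}
\frac{e^{-d^2/2}}{d\sqrt{2\pi}}=\frac{3}{2\sqrt\pi}\cdot\frac1{K\sqrt{\ln(K/3)}},
\end{equation*}
and $3/(2\sqrt\pi)<1$. Until $\bx$ is returned, the strategy uses the same inputs as it would with the decoder for $\cX_0$. Those inputs are independent of $\bx$, so a union bound over the $T$ attempts applies.
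\end{proof}

The sets in Theorem~\ref{thm:lower} are not lattices. For these sets Theorem~\ref{thm:main} gives $O(K\ln^4K\,(\ln\ln K)^2)$ attempts.

\section{Upper bound on error rate}

This section returns to the two settings of Subsection~\ref{sec:settings}. Stopping rules are given with and without the genie, and the resulting WER is compared with $\epsilon_L$.

\subsection{Stopping rules}

Given $K$, run the retry decoder on $(\bar\by,\bar\sigma)$ with
\begin{equation*}
d=\bar\sigma/K,\qquad r^2=\bar\sigma^2(3n+4\ln K).
\end{equation*}
Then $m$ depends only on $n$ and $K$. Define the overhead
\begin{equation}\label{eq:B}
B=\lceil31m^2\ell\rceil=O\big(\ln^5K\,\ln^2(nK)\big).
\end{equation}
Both decoders below declare failure if they have not stopped within $BK$ attempts.

The \emph{genie-aided decoder} stops when the genie accepts a candidate.

The \emph{genie-free decoder} keeps the codeword $\hat\bc$ that is closest to $\by$ among the candidates in $\cC$ found so far. At the end of round $i$, it stops and outputs $\hat\bc$ if $\hat\bc$ exists and $i\ge I(\hat\bc)$, where
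\begin{equation*}
I(\bc)=\big\lceil4em\ell\,\big(J(\bc)\mu(\bu_0)\big)^p\big\rceil .
\end{equation*}
No infinite sum has to be evaluated. The product $J(\bc)\mu(\bu_0)$ equals $g_n(\by-\bu_0)/g_n(\by-\bc)$ in the unconstrained setting. In the power-constrained setting it has the extra factor $e^{n/2-\|\bu_0\|^2/2P}$.

\subsection{Comparison with list decoding and ML decoding}

\begin{theorem}\label{thm:wer}
Consider any lattice with a closest-point decoder, in either setting, and let $A$ be the redundancy. Let $L\ge1$, $0<\eta\le1$ and $0<\epsilon\le1$ with $\epsilon\ge\epsilon_L$. Set
\begin{equation*}
K=\left\lceil\frac{4AL}{\eta\epsilon}\right\rceil .
\end{equation*}
The genie-aided decoder has WER at most $(1+\eta)\epsilon$. It makes at most $9BAL/\eta$ attempts on average, and never more than $BK$. For $L=1$, the genie-free decoder satisfies the same bounds.
\end{theorem}

\begin{proof}
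Let $\mathcal E$ be the event $\bx\in\mathcal L(\by)$. By Lemma~\ref{lem:load},
\begin{equation}\label{eq:two}
\Prob(\mathcal E^c)\le\epsilon,\qquad\E[J(\bx);\mathcal E]\le AL .
\end{equation}
In both settings $\|\bar\by-\bx\|^2\le\bar\sigma^2(n+\|\bz\|^2/\sigma^2)$. This is clear in the unconstrained setting. In the other setting $(1-\alpha)P=\bar\sigma^2$, so
\begin{equation*}
\|\bar\by-\bx\|\le\alpha\|\bz\|+(1-\alpha)\sqrt{nP}=\bar\sigma\big(\sqrt\alpha\,\|\bz\|/\sigma+\sqrt{1-\alpha}\,\sqrt n\big),
\end{equation*}
and the Cauchy--Schwarz inequality applies. Since $\E[e^{\|\bz\|^2/4\sigma^2}]=2^{n/2}$, the probability that $\|\bz\|^2/\sigma^2>2n+4\ln K$ is at most $1/K$.

Let $\mathcal G$ be the event that $\mathcal E$ holds, $J(\bx)\le K$ and $\|\bar\by-\bx\|\le r$. By \eqref{eq:two} and Markov's inequality,
\begin{equation}\label{eq:G}
\Prob(\mathcal G^c)\le\epsilon+\frac{AL}K+\frac1K\le\epsilon+\frac{2AL}K .
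\end{equation}
On $\mathcal G$ we have $\mu(\bx)\ge1/J(\bx)\ge1/K$. By Lemma~\ref{lem:sep}, all hypotheses of Theorem~\ref{thm:main} then hold. Condition on a pair $(\bx,\by)$ in $\mathcal G$, and imagine the rounds continuing indefinitely.

For the genie-aided decoder, let $N$ be the number of attempts until $\bx$ is reported. By Theorem~\ref{thm:main}(iii), its conditional mean is at most $30m^2J(\bx)\le BJ(\bx)$.

For the genie-free decoder, let $N$ be the number of attempts up to the end of round $I(\bx)$. We have $J(\bx)\mu(\bu_0)\ge1$ and $J(\bx)^p\le eJ(\bx)$. By Theorem~\ref{thm:main}(i), the conditional mean of $N$ is at most
\begin{equation*}
1+I(\bx)\,m\,\mu(\bu_0)^{-p}\le1+e(4em\ell+1)\,m\,J(\bx)\le BJ(\bx).
\end{equation*}
By Theorem~\ref{thm:main}(ii), these $I(\bx)$ rounds all miss $\bx$ with probability at most
\begin{equation*}
\exp\big(-\ell\,(J(\bx)\mu(\bx))^p\big)\le\frac1{2K}.
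\end{equation*}
Since $L=1$, the point $\bx$ is the unique closest codeword, and so $I(\bc)\ge I(\bx)$ for all $\bc\in\cC$. The stopping rule is therefore not met before round $I(\bx)$. Unless $\bx$ has been missed, it is met at that round with $\hat\bc=\bx$.

For either decoder, \eqref{eq:two} now gives $\E[N;\mathcal G]\le BAL$. By \eqref{eq:G}, the event that $\mathcal G$ fails or the miss just described occurs has probability at most $\epsilon+3AL/K$. Outside this event the decoder makes at most $N$ attempts, and it is correct if $N\le BK$. Markov's inequality bounds the WER by
\begin{equation*}
\epsilon+\frac{3AL}K+\frac{BAL}{BK}\le(1+\eta)\epsilon .
\end{equation*}
The average number of attempts is at most
\begin{equation*}
BAL+BK\Big(\epsilon+\frac{3AL}K\Big)=B(4AL+\epsilon K)\le\frac{9BAL}\eta. \qedhere
\end{equation*}
\end{proof}

\section{Evaluation for three classes of codes}

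This section applies Theorem~\ref{thm:wer} to CRC-embedded lattices, spherical lattice codes and random lattices. The notation $\tilde O$ hides the factor $B$ of \eqref{eq:B}, and $0<\eta\le1$ throughout.

The first case is the unconstrained setting with $A=2^k$ and $L=1$.

\begin{corollary}\label{cor:crc}
Let $\cC$ be any sublattice of $\Lambda$ of index $2^k$, with ML error rate $\epsilon$. Using a closest-point decoder for $\Lambda$ and a membership test for $\cC$, the genie-free decoder has WER at most $(1+\eta)\epsilon$ with $\tilde O(2^k/\eta)$ attempts on average.
\end{corollary}

The guarantee holds for each transmitted point. It therefore applies to a nested lattice code with any shaping, including the hypercube shaping of \cite{XK}, when the benchmark is lattice decoding of $\cC$. The check bits then contribute their error-correcting ability in addition to detecting errors.

In the second case, the power constraint takes the place of the CRC.

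\begin{corollary}\label{cor:ball}
For every lattice $\Lambda$ and every $P>0$, there is a translate $\cX$ for which $\cC=\{\bc\in\cX:\|\bc\|^2\le nP\}$ satisfies
\begin{equation*}
|\cC|\ge\tfrac12\big(\sqrt{nP}/r_e\big)^n,\qquad A\le4.2\sqrt n .
\end{equation*}
At any noise variance, let $\epsilon\in(0,1]$ be at least the ML error rate of $\cC$. The genie-free decoder has WER at most $(1+\eta)\epsilon$ with $\tilde O(\sqrt n/\eta)$ attempts on average.
\end{corollary}

\begin{proof}
Let $V$ be the volume of the ball of radius $\sqrt{nP}$, and take $\cX=\Lambda+\bb$ with $\bb$ uniform in that ball. The class of $\bb$ in $\R^n/\Lambda$ has density $|\cC|/V$. Hence $\E[1/|\cC|]\le V_n/V$. By \eqref{eq:A} and Stirling's inequality,
\begin{equation*}
\E[A]\le\frac{(2\pi eP)^{n/2}}V=\Gamma\Big(\frac n2+1\Big)\Big(\frac{2e}n\Big)^{n/2}\le\sqrt{\pi n}\,e^{1/(6n)}\le2.1\sqrt n .
\end{equation*}
Some translate therefore has $V/(V_n|\cC|)+A/(2.1\sqrt n)\le2$. Apply Theorem~\ref{thm:wer} to it.
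\end{proof}

For shaping regions that are far from spherical, the redundancy \eqref{eq:A} can be exponential in $n$.

The third case concerns the universal bound of \cite{TVZ}, which states that one-shot decoding of an unconstrained lattice has WER at least $\Prob(\|\bz\|>r_e)$. With a genie, this curve shifted by $(20/n)\log_{10}L$ dB is achievable up to a factor $1+\eta$, with a lattice chosen for the given parameters.

\begin{corollary}\label{cor:sphere}
Fix $n\ge2$, $V_n$, $\sigma$ and $L\ge1$, and let $\epsilon=\Prob(\|\bz\|>L^{1/n}r_e)$. There is a lattice of volume $V_n$ on which the genie-aided decoder has WER at most $(1+\eta)\epsilon$ with $\tilde O(L/\eta)$ attempts on average.
\end{corollary}

\begin{proof}
Take $\cC=\Lambda$, and let $\mathcal E$ be the event $\|\bz\|\le L^{1/n}r_e$. Then $\E[J(\bx);\mathcal E]=\sum_{\ba\in\Lambda}f(\ba)$, where $f(\ba)=\Prob(\|\bz+\ba\|\le L^{1/n}r_e)$ and $\int f=LV_n$. By Siegel's mean value theorem \cite{Siegel}, the average of $\sum_{\ba\ne\bzero}f(\ba)$ over lattices of volume $V_n$ is $V_n^{-1}\int f$. So some lattice has $\E[J(\bx);\mathcal E]\le L+1$. For the genie-aided decoder, the proof of Theorem~\ref{thm:wer} uses $\mathcal E$ only through \eqref{eq:two}. It therefore applies with $L+1$ in place of $AL$.
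\end{proof}

The constants were not optimized, and no simulations are reported. For example, $K=16$ and $r=d$ already give $m=206$ in \eqref{eq:par}. The bounds describe how the number of attempts scales and do not predict the gain from two or three attempts.

\section{Conclusion}

A retry strategy was given that turns an exact closest-point decoder for one lattice into a list decoder for that lattice. A point of posterior probability at least $1/K$ within distance $r$ is found in an expected number of attempts that is linear in $K$, up to factors polylogarithmic in $K$ and $r/\sigma$. On the AWGN channel, the strategy approaches the WER of optimal list decoding with a genie, and the WER of ML decoding without one. The average cost is the product of list size and redundancy, times $1/\eta$ and a polylogarithmic overhead.

The correct power of $\ln K$ between Theorems~\ref{thm:main} and~\ref{thm:lower} remains open. The proof also uses the exactness of the decoder, so it does not cover the successive cancellation decoding of polar code lattices considered in \cite{XK}.

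\begin{thebibliography}{99}

\bibitem{EZ} U. Erez and R. Zamir, ``Achieving $\frac12\log(1+\mathrm{SNR})$ on the AWGN channel with lattice encoding and decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~10, pp.~2293--2314, 2004.

\bibitem{CS} J. H. Conway and N. J. A. Sloane, \emph{Sphere Packings, Lattices and Groups}, 3rd ed. Springer, 1999.

\bibitem{XK} J. Xue and B. M. Kurkoski, ``Lower bound on the error rate of genie-aided lattice decoding,'' in \emph{Proc. IEEE ISIT}, 2022; arXiv:2501.04328.

\bibitem{XK2} J. Xue and B. M. Kurkoski, ``Finite dimensional lattice codes with self error-detection and retry decoding,'' arXiv:2501.04307, 2025.

\bibitem{Chase} D. Chase, ``A class of algorithms for decoding block codes with channel measurement information,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, no.~1, pp.~170--182, 1972.

\bibitem{WZT} X. Wang, H. Zhang, J. Tong, J. Wang, and W. Tong, ``Adaptive perturbation enhanced SCL decoder for polar codes,'' arXiv:2407.03555, 2024.

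\bibitem{LYY} Z. Liu, L. Yao, S. Yuan, G. Yan, Z. Ma, and Y. Liu, ``Performance analysis of perturbation-enhanced SC decoders,'' arXiv:2501.05718, 2025.

\bibitem{Klein} P. Klein, ``Finding the closest lattice vector when it's unusually close,'' in \emph{Proc. ACM-SIAM SODA}, 2000.

\bibitem{LLS} S. Liu, C. Ling, and D. Stehl\'e, ``Decoding by sampling: A randomized lattice algorithm for bounded distance decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~9, pp.~5933--5945, 2011.

\bibitem{SD} N. Stephens-Davidowitz, ``Discrete Gaussian sampling reduces to CVP and SVP,'' in \emph{Proc. ACM-SIAM SODA}, 2016.

\bibitem{Lawler} E. L. Lawler, ``A procedure for computing the $K$ best solutions to discrete optimization problems and its application to the shortest path problem,'' \emph{Management Science}, vol.~18, no.~7, pp.~401--405, 1972.

\bibitem{PY} G. Papandreou and A. L. Yuille, ``Perturb-and-MAP random fields: Using discrete optimization to learn and sample from energy models,'' in \emph{Proc. IEEE ICCV}, 2011.

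\bibitem{HJ} T. Hazan and T. Jaakkola, ``On the partition function and random maximum a-posteriori perturbations,'' in \emph{Proc. ICML}, 2012.

\bibitem{Eldan} R. Eldan, ``Thin shell implies spectral gap up to polylog via a stochastic localization scheme,'' \emph{Geom. Funct. Anal.}, vol.~23, pp.~532--569, 2013.

\bibitem{EMS} A. El Alaoui, A. Montanari, and M. Sellke, ``Sampling from the Sherrington--Kirkpatrick Gibbs measure via algorithmic stochastic localization,'' in \emph{Proc. IEEE FOCS}, 2022; arXiv:2203.05093.

\bibitem{AV} D. Aldous and U. Vazirani, ``\,`Go with the winners' algorithms,'' in \emph{Proc. IEEE FOCS}, 1994.

\bibitem{Grassberger} P. Grassberger, ``Pruned-enriched Rosenbluth method: Simulations of $\theta$ polymers of chain length up to 1\,000\,000,'' \emph{Phys. Rev. E}, vol.~56, pp.~3682--3693, 1997.

\bibitem{LPP} R. Lyons, R. Pemantle, and Y. Peres, ``Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes,'' \emph{Ann. Probab.}, vol.~23, pp.~1125--1138, 1995.

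\bibitem{Lyons} R. Lyons, ``Random walks, capacity and percolation on trees,'' \emph{Ann. Probab.}, vol.~20, pp.~2043--2088, 1992.

\bibitem{LB} C. Ling and J.-C. Belfiore, ``Achieving AWGN channel capacity with lattice Gaussian coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~10, pp.~5918--5929, 2014.

\bibitem{Forney} G. D. Forney, Jr., ``Exponential error bounds for erasure, list, and decision feedback schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~14, no.~2, pp.~206--220, 1968.

\bibitem{TVZ} V. Tarokh, A. Vardy, and K. Zeger, ``Universal bound on the performance of lattice codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~2, pp.~670--681, 1999.

\bibitem{Siegel} C. L. Siegel, ``A mean value theorem in geometry of numbers,'' \emph{Ann. of Math.}, vol.~46, pp.~340--347, 1945.

\end{thebibliography}

\end{document}
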